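\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\val}[1]{\langle #1\rangle_e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Polynomial Convergence of Congestion-Aware Network Selection to Approximate Bayesian Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who choose between cellular and Wi-Fi networks under congestion, switching penalties, and uncertain mobility play a Bayesian potential game, so their better responses eventually reach a pure equilibrium. However, this property gives no useful bound on the number of updates. In this paper, we show that from any initial profile, polynomially many suitably chosen better responses reach an approximate equilibrium, whose error at a network shared by $\omega$ users is at most a $\min\{1/3,(\omega-1)^{-2}\}$ fraction of its capacity. The bound depends only on the numbers of networks, time slots, and distinct user beliefs, and the last of these is the number of users when mobility is independent. With modified capacity shares, the same algorithm reaches an equilibrium up to two additional users per network, or one up to a factor of $1.602$ in the throughput of a deviation. Furthermore, under correlated mobility, exponentially many better responses can be necessary for an error of $\kappa/\omega^2$ with any $\kappa<1/2$, so our error is asymptotically optimal within a factor of two. We also show that finding an exact pure equilibrium is PLS-complete, even with two networks of unit capacity and deterministic mobility.
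\end{abstract}

\section{Introduction}

Offloading cellular traffic to Wi-Fi works well only when the users spread themselves over the available networks. A user has to weigh the \emph{network congestion} along his trip against the \emph{switching penalties} of his handoffs, and his choice changes the congestion seen by the others. A distributed selection scheme therefore needs a guarantee on how soon these mutual adjustments end.

Cheung \emph{et al.} in \cite{cheung} modeled this interaction as a Bayesian network selection game (NSG). Their main result \cite[Theorems 2 and 3]{cheung} is that the NSG has an exact potential, and hence the \emph{finite improvement property} (FIP): better response updates always lead to a pure Bayesian Nash equilibrium (BNE). They studied the number of updates by simulation, and left open the design of a low-complexity algorithm that converges to an approximate equilibrium.

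The NSG is a relative of congestion games \cite{rosenthal} and market sharing games \cite{goemans}, for which finding an exact pure equilibrium is PLS-complete \cite{fpt,arv}. Skopalik and V\"ocking in \cite{sv} extended this hardness to approximate equilibria of general congestion games. On the positive side, Chien and Sinclair in \cite{cs} proved fast approximate convergence in symmetric games with bounded jumps, and Giannakopoulos in \cite{gian} proved it for randomly perturbed costs. Bhalgat \emph{et al.} in \cite{bck} computed $(3+\epsilon)$-approximate equilibria of cut games, and Caragiannis and Jiang in \cite{cj} lowered the factor to $2.7371$.

Two works are closest to ours. Caragiannis \emph{et al.} in \cite{cfgs} obtained the factor $2+\epsilon$ for linear congestion games. They process the players in decreasing order of cost, first allowing them small improvements and later only large ones. Skopalik and Ravindran Vijayalakshmi in \cite{srv} improved the factor to $1.61+\epsilon$ by using modified costs in the first of these stages. We borrow both ideas. However, these results concern nonnegative costs under complete information, and they do not cover the NSG. Here, a utility is a difference of throughput and cost, so a user has no fixed scale by which he could be ordered. Moreover, the guarantee should hold for every mobility pattern, however unlikely it is.

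In this paper, we attach a congestion-dependent hysteresis to the individual networks on a user's route, and activate it in decreasing order of the expected throughput at stake. (Aryafar \emph{et al.} in \cite{aryafar} used hysteresis in a model without switching penalties.) An inequality for the arrivals and departures at a single network then shows that small adjustments cannot set off large ones. Our contributions are as follows:
\begin{itemize}
\item \emph{Polynomial convergence}: In every NSG, a sequence of better responses reaches an approximate BNE whose error per unit of capacity is about $1/\omega^2$ at congestion level $\omega$. Its length is polynomial in the numbers of networks, time slots, and distinct beliefs, whatever the capacities, costs, and probabilities are (Theorem \ref{thm:main}(a)).
\item \emph{One-sided guarantees}: With modified shares, polynomially many updates reach a BNE up to two users, or a BNE up to a factor of $1.602$ in throughput (Theorem \ref{thm:main}(b) and (c)). We know of no earlier guarantee of either kind, even for market sharing games.
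\item \emph{Near-optimal error}: Under correlated mobility, an error of $\kappa/\omega^2$ with $\kappa<1/2$ can require exponentially many better responses (Theorem \ref{thm:lower}).
\item \emph{PLS-complete exact benchmark}: An exact pure BNE is hard to find with one cellular network, one Wi-Fi network, unit capacities, and deterministic mobility (Theorem \ref{thm:pls}).
\end{itemize}

Section \ref{sec:model} recalls the model. Sections \ref{sec:exact} and \ref{sec:game} treat exact and approximate equilibria, respectively. Section \ref{sec:limit} gives the lower bound, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

In this section, we restate the model of \cite{cheung} in the notation that we need.

\subsection{Network Setting}

There are $T$ time slots and $N$ networks with capacities $\mu[n]\ge0$. An additional idle network $0$ has $\mu[0]=0$. Switching from $n$ to $n'$ costs $c[n,n']\ge0$ and takes $\delta[n,n']$ slots, where $c[n,n]=\delta[n,n]=0$.\footnote{Assumption 1 in \cite{cheung} also asks that two switches $n\to n'\to n''$ among non-idle networks be more costly, and no faster, than $n\to0\to n''$. We read this for actual switches, i.e., $n\ne n'\ne n''$. Our algorithm does not need the assumption, and our hard instances satisfy it.} A \emph{point} is a pair $e=(n,t)$ of a network with positive capacity and a time slot. We write $\mu_e=\mu[n]$.

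\subsection{User Setting}

There are $I$ users. The \emph{type} $\theta_i\in\Theta_i$ of user $i$ is his mobility pattern. It determines which networks are available to him in each slot, and the idle network is always available. The type profile $\theta$ is drawn from a prior $p$ on a finite set. We discard types of probability zero.

\begin{definition}[Belief Classes]
Two types of user $i$ are in the same \emph{class} if they induce the same conditional distribution of $\theta_{-i}$. We let $p_j$ be the probability of class $j$, and $K$ be the total number of classes of all the users.
\end{definition}

We always have $I\le K\le\sum_i|\Theta_i|$. If the users move independently, then $K=I$, regardless of the number of mobility patterns.

\subsection{Network-Time Route as Action}

A \emph{route} is a sequence $r=((n^1,t^1),\dots,(n^k,t^k))$ with $t^1=1$, $t^k\le T$, and $t^{q+1}-t^q=\delta[n^q,n^{q+1}]+1$. It is \emph{feasible} for a type if each $n^q$ is available in slot $t^q$. Let $\mc V(r)$ be the set of points on $r$, and let $C(r)=\sum_qc[n^q,n^{q+1}]$. A strategy $s_i$ gives a feasible route for each type of user $i$. In an \emph{update}, one user changes his strategy.

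\subsection{Utility Function}

Fix a strategy profile and a type $\theta_i$. The congestion level that user $i$ would meet at point $e$ is
\[
\omega_e=1+\bigl|\{i'\ne i:e\in\mc V(s_{i'}(\theta_{i'}))\}\bigr|.
\]
For a function $h$, let $\val{h}=\mu_e\,\mathbb E[h(\omega_e)\mid\theta_i]$. This quantity depends on $\theta_i$ only through its class, and it does not depend on $s_i$. With the equal share $\phi(y)=1/y$, the expected utility of route $r$ is
\begin{equation}
u_i(r\mid\theta_i)=\sum_{e\in\mc V(r)}\val{\phi}-C(r).
\end{equation}
A profile is a pure BNE if every type uses a feasible route of maximum utility. An update is a \emph{better response} if it strictly increases the user's utility averaged over his types. It is a \emph{best response} if it also maximizes this average.

\section{Exact Equilibrium Benchmark}\label{sec:exact}

We first ask whether the BNE promised by the FIP can be found quickly. The class PLS contains the local search problems in which each improving step takes polynomial time \cite{sy}.

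\begin{theorem}\label{thm:pls}
Finding a pure BNE is PLS-complete for NSGs with $N=2$, unit capacities, zero switching times, and deterministic mobility. Some of these games have an initial profile from which every sequence of best responses needs $2^{(I+T)^{\Omega(1)}}$ updates to reach a BNE.
\end{theorem}

We prove Theorem \ref{thm:pls} in Appendix \ref{app:pls}. All the points have the same value, so the large weights that such a reduction needs are produced from the shares $1/\omega$ themselves. The theorem leads us to approximate equilibria.

\section{Distributed Network Selection with Polynomial Convergence}\label{sec:game}

We define the equilibrium notion and state the main theorem first. We then present the algorithm behind it.

\subsection{Approximate Equilibrium}

\begin{definition}[Stability]
A profile is \emph{$(g^+,g^-)$-stable} if, for every type with current route $r$ and every feasible route $r'$,
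\begin{equation}\label{eq:stable}
\sum_{e\in\mc V(r')\setminus\mc V(r)}\!\!\!\!\val{g^+}\;-\!\!\sum_{e\in\mc V(r)\setminus\mc V(r')}\!\!\!\!\val{g^-}-C(r')+C(r)\le0.
\end{equation}
\end{definition}

Thus $g^+$ values the points that the user would enter, and $g^-$ values those that he would leave. The $(\phi,\phi)$-stable profiles are exactly the pure BNEs.

\subsection{Polynomial Improvement Property}

\begin{theorem}[Main Theorem]\label{thm:main}
Consider any NSG and any initial profile. Each of the following can be reached within a number of updates that is bounded by a fixed polynomial in $K$, $N$, and $T$. In each case, the guarantee holds for every type $\theta_i$, its final route $r$, and every feasible route $r'$.

(a) Using only better responses, a profile with
\[
u_i(r'\mid\theta_i)-u_i(r\mid\theta_i)\le\sum_{e\in\mc V(r)\triangle\mc V(r')}\val{\lambda},
\]
where $\lambda(y)=\min\{1/3,(y-1)^{-2}\}$ and $\lambda(1)=1/3$.

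(b) A profile that is $\bigl(\frac1{y+2},\frac1y\bigr)$-stable.

(c) A profile with
\[
u_i(r\mid\theta_i)\ge\frac1{1.602}\sum_{e\in\mc V(r')}\val{\phi}-C(r').
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Part (a) is a quantitative form of the FIP. Its error at a point is an $O(1/\omega_e)$ fraction of the throughput there, so it becomes more accurate as the congestion grows. Part (b) says that no deviation pays if two more users join each new point on it. This resembles envy-freeness up to one good \cite{budish}. Part (c) discounts the throughput of a deviation but not its cost. Without switching costs, it gives a $1.602$-approximate pure BNE in the usual sense. The updates in (b) and (c) use modified shares and need not be better responses.

\subsection{Algorithm Design}

\subsubsection{Sharing Rules}
The algorithm uses a reference share $f$ and a hysteresis band $[g^+,g^-]$ around it. Let $D=g^--g^+$ and
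\begin{align}
\Gamma(x,m,d)={}&\sum_{k=1}^d\bigl(f(x+1)-g^+(x+k)\bigr)\nonumber\\
&+\sum_{k=1}^m\bigl(D(x+d+k)-f(x)+f(x+1)\bigr).\label{eq:gamma}
\end{align}

\begin{definition}[Admissible Triple]
A triple $(g^+,f,g^-)$ of functions on $\{1,\dots,3I\}$ is \emph{admissible} if
\begin{enumerate}
\item $0\le g^+\le f\le g^-\le2$ and $f\le1$;
\item $f$ and $D$ are nonincreasing;
\item $\Gamma(x,x,d)\ge0$ for $1\le x\le I$ and $0\le d\le I$.
\end{enumerate}
\end{definition}

The next lemma compares a whole history of moves at one point with unilateral deviations from its initial state. It is proved in Appendix \ref{app:walk}.

\begin{lemma}\label{lem:walk}
Let $(g^+,f,g^-)$ be admissible. A point starts with $x$ of the $I$ users, who then enter and leave it one at a time. Credit $g^+(y)$ whenever its load rises to $y$, and debit $g^-(y)$ whenever its load falls from $y$. Suppose that in the end $a$ of the original users are absent and $b$ other users are present. Then the net credit is at most $bf(x+1)-af(x)$, where $af(x)=0$ if $x=0$.
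\end{lemma}

\subsubsection{Scores and Rounds}
A \emph{pair} $(j,e)$ consists of a class and a point, and its \emph{stake} is $p_j\mu_e$. The operator marks each pair as \emph{free} or \emph{damped}, and keeps a counter $\ell$. For an accuracy $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:par}
Q=KNT,\ \ \sigma=\frac{\epsilon}{4KN},\ \ M=\frac{18KQ}{\sigma},\ \ \Lambda=\frac{18KM}{\sigma}.
\end{equation}
\begin{itemize}
\item \emph{Values}: A free pair has entry value $f$ and exit value $f$. A damped pair has entry value $g^+-\ell\sigma$ and exit value $g^-+\ell\sigma$.
\item \emph{Score}: For a type in class $j$, the score of a switch from $r$ to $r'$ is the left side of \eqref{eq:stable}, with $g^+$ and $g^-$ at each point $e$ replaced by the entry and exit values of $(j,e)$.
\item \emph{Regret}: The regret of this type is $p_j$ times the largest score of a switch from its current route. It is nonnegative, since $r'=r$ is allowed.
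\item \emph{Round with threshold $\eta$}: The classes take one turn each, in any order. In its turn, every type of the class with regret above $\eta$ switches to a route of largest score. A turn counts as one update.
\end{itemize}

\begin{algorithm}[t]\small
\caption{Damped network selection.}\label{alg}
\begin{algorithmic}[1]
\STATE Mark all pairs free. Set $\ell:=0$ and $\tau:=\infty$.
\LOOP
\IF{no free pair has stake above $\tau$}
\STATE Set $\tau$ to the largest free stake ($0$ if there is none).\label{l:tau}
\STATE \emph{Reset}: Set $\ell:=\ell+1$ and run one round with threshold $0$.
\STATE If $\tau=0$, stop.
\ENDIF
\STATE Damp all pairs with stake above $\tau$, and set $\ell:=\ell+1$.\label{l:damp}
\STATE \emph{Phase}: Run rounds with threshold $\tau/\Lambda$, until a round ends with all regrets at most $3\tau/\Lambda$.
\STATE Set $\tau:=\tau/\Lambda$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

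Algorithm \ref{alg} lets the users settle each pair almost exactly under $f$ before damping it. Afterwards, the hysteresis absorbs the disturbances caused by smaller stakes.

\subsubsection{Computational Complexity}
Theorem \ref{thm:main} follows from three choices of the triple in the next result, which we prove in Appendix \ref{app:alg}.

\begin{theorem}\label{thm:alg}
For every admissible triple and every initial profile, Algorithm \ref{alg} stops after $O(K^{14}N^8T^4/\epsilon^4)$ updates at a $(g^+-\epsilon,\,g^-+\epsilon)$-stable profile. If $f=\phi$, every update that changes the profile is a better response.
\end{theorem}

The exponents are large, and we have not tried to optimize them. To find a route of largest score, a type weights the points on its current route by their expected exit values and the other points by their expected entry values. It then finds a longest path in the acyclic network-time graph. Under a product prior, the distribution of $\omega_e$ is a convolution of $I-1$ Bernoulli distributions. Under a prior given by a list of type profiles, it is obtained by summation. In both cases, with rational data and explicitly listed types, the profiles in Theorem \ref{thm:main} are computed in polynomial time.

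The convergence proof uses no property of routes other than $|\mc V(r)|\le T$. Hence, Theorem \ref{thm:main} also gives polynomial-time algorithms for market sharing games with arbitrary strategy sets, whenever a strategy of maximum weight can be found in polynomial time.

\section{Performance Limits}\label{sec:limit}

In this section, we examine how far the error in Theorem \ref{thm:main}(a) can be reduced.

\begin{theorem}\label{thm:lower}
Fix $\kappa^+,\kappa^-\ge0$ with $\kappa^++\kappa^-<1$. There is a family of NSGs with $N=T=2$, unit capacities, a correlated prior, and at most two types per user, together with initial profiles from which every sequence of better responses needs $2^{\Omega(I)}$ updates to reach a profile that is
\[
\Bigl(\frac1y-\frac{\kappa^+}{y^2},\ \frac1y+\frac{\kappa^-}{y^2}\Bigr)\text{-stable}.
\]
The congestion levels at all usable points can be kept above any given constant.
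\end{theorem}

The proof is in Appendix \ref{app:lower}. These games have $K\le2I$. As $y$ grows, Theorem \ref{thm:main}(a) corresponds to $\kappa^+=\kappa^-=1+o(1)$. Therefore, for general priors, $1/\omega^2$ is the exact order of the error that polynomially many better responses can guarantee, and our leading constant is within a factor of two of the best one.

\section{Conclusions and Future Work}\label{sec:concl}

We strengthened the finite convergence of the NSG to a polynomial bound for reaching an approximate pure BNE, for arbitrary capacities, switching penalties, and priors. We also showed that an exact pure BNE is PLS-complete with two networks, and that the order of our error is optimal for better responses under correlated mobility. It remains open to close the factor of two between Theorems \ref{thm:main}(a) and \ref{thm:lower}, and to decide whether Theorem \ref{thm:lower} holds under independent mobility. Reducing the degree of the polynomial is also important for practical use.

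\appendix

Auxiliary symbols are local to each proof.

\subsection{Proof of Theorem \ref{thm:pls}}\label{app:pls}

Let $H(x)=\sum_{k=1}^x1/k$. With unit capacities and loads $x_e$, the function $\sum_eH(x_e)-\sum_iC(r_i)$ is an exact potential \cite[Theorem 2]{cheung}. Best responses are longest paths, so the problem is in PLS.

We reduce from local Max-Cut. Given integer weights $w_{uv}\ge0$ on the pairs of $n\ge2$ vertices, the task is to find a cut that no flip of one vertex enlarges. This problem is PLS-complete, and it has instances with an initial cut from which every improving path to a local optimum is exponentially long \cite{sy,mt}.

\emph{Encoding the weights.} Let $P$ be the product of the first $\nu\ge2$ primes, with $\nu$ least such that $P>2\sum_{u<v}w_{uv}$. The largest of these primes, $X$, is polynomially bounded. Let $\beta_x=1/((x+1)(x+2))$. For each integer $0\le w\le P$, we can compute polynomially bounded integers $a_0[w],\dots,a_X[w]$ with
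\begin{equation}\label{eq:crt}
\sum_xa_x[w]\beta_x=\frac wP,\qquad\sum_xa_x[w]=0.
\end{equation}
Indeed, the Chinese remainder theorem gives $w/P=q+\sum_\pi r_\pi/\pi$, where $\pi$ ranges over our primes, $0\le r_\pi<\pi$, and $q$ is an integer with $|q|\le\nu+1$. We substitute $1=2\beta_0$ and $1/\pi=2\beta_0-\sum_{x=0}^{\pi-2}\beta_x$. Adding a multiple of the identity $2\beta_2-\beta_1=0$ then makes the coefficients sum to zero.

Each vertex $u$ has two \emph{main users} $u^+$ and $u^-$. For unordered pairs of main users, define
\[
a_x(u^+,u^-)=a_x[P],\qquad a_x(u^s,v^{s'})=ss'a_x[w_{uv}]\ \ (u\ne v).
\]
Let $A=1+\max|a_x(i,j)|$. For each pair $\{i,j\}$ and each $0\le x\le X$, create $A+a_x(i,j)$ \emph{test slots} of kind $(i,j,x)$. Let $M$ be their total number, and set
\[
Y=X+2n,\quad B=4(M+1)Y,\quad L=7(B+Y)^2.
\]

\emph{The game.} Slot $1$ is followed by $M+1$ \emph{blocks} of $L$ slots, with one test slot between consecutive blocks. The test slots appear in nonincreasing order of $x$. Each user is \emph{present} during one interval. He has exactly one non-idle network in each slot of this interval, and none outside it.

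Main users are present from slot $2$ onwards. There are $B$ \emph{permanent} users, who are always present. There are also $X$ \emph{temporary} users. The $k$th of them is present from slot $1$ through the block that follows the last test slot with $x\ge k$. Hence, exactly $x$ temporary users are present in a test slot of kind $(i,j,x)$. In this slot, they and the users $i,j$ have network $1$, while the other present users have network $2$. Slot $1$ and the odd blocks offer network $1$, and the even blocks offer network $2$.

Switching between networks $1$ and $2$ costs $\gamma$. Leaving the idle network costs $3\gamma/2$, and entering it is free. We will choose
\begin{equation}\label{eq:gam}
0<\gamma<L/(B+Y).
\end{equation}

Split a user's interval into maximal segments with the same network. Each segment contains one block, so it yields throughput above $\gamma$ in every profile. A route pays at least $\gamma$ for each segment it visits, except the first segment of a non-main user. A main user pays $\gamma/2$ more on his first entry. The \emph{full route}, which uses the entire interval, attains these cost bounds. Hence, it is strictly better than any route that uses some but not all of the interval. For a non-main user, it is also better than idling.

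So in a best response, non-main users take their full routes. A main user $i$ either idles ($z_i=0$) or takes his full route ($z_i=1$) at cost $F=(M+3/2)\gamma$. Let $|z|=\sum_iz_i$ and $\xi_u=z_{u^+}-z_{u^-}$.

\emph{The potential.} A test slot of kind $(i,j,x)$ contributes
\[
H(x)+\frac{z_i+z_j}{x+1}-\beta_xz_iz_j+H(B+|z|-z_i-z_j).
\]
For each $x$, the sum $\sum_ja_x(i,j)=a_x[P]$ does not depend on $i$. So the second terms add up to a multiple of $|z|$. By \eqref{eq:crt}, every pair has $(X+1)A$ test slots, so the last terms add up to a function of $|z|$. Applying \eqref{eq:crt} to the third terms, the test slots contribute
\[
h(|z|)-\sum_{u<v}\frac{w_{uv}}P\xi_u\xi_v-\sum_uz_{u^+}z_{u^-}
\]
for a function $h$ that is computable in polynomial time. Activating one user raises this total by an amount in $[0,M]$, and changes its quadratic part by less than $3/2$. Hence $h(m)-h(m-1)\in[-2,M+2]$.

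Let $B_b\in[B,B+X]$ be the number of non-main users in block $b$. For $1\le m\le2n$, put
\[
\Delta(m)=h(m)-h(m-1)+\sum_b\frac L{B_b+m}.
\]
Then $\Delta(m)-\Delta(m+1)\ge7(M+1)-(M+4)\ge3$. Choose $\gamma$ so that $F=\Delta(n+1)-1+1/(2P)$. We have $0<F\le(M+1)L/B+M+2$, and so
\[
\frac{F(B+Y)}L\le M+\frac54+\frac{M+2}{7(B+Y)}<M+\frac32.
\]
This proves \eqref{eq:gam}.

\emph{The equilibria.} Let $\eta_u=\sum_{v\ne u}w_{uv}\xi_v/P$, so $|\eta_u|\le(P-1)/(2P)$. If $u^s$ becomes active and thereby makes $|z|=m$, he gains
\[
\Delta(m)-F-z_{u^{-s}}-s\eta_u.
\]
Here $\Delta(m)-F$ is at least $3$ for $m\le n$, equals $1-1/(2P)$ for $m=n+1$, and is at most $-2$ for $m\ge n+2$. So an equilibrium has $|z|\in\{n,n+1\}$.

If $|z|=n+1$, both users of some vertex $u$ are active. Their gains from idling are $1/(2P)\pm\eta_u$, and one of these is positive. If $|z|=n$ and both users of some vertex idle, either of them gains by becoming active. Hence, an equilibrium has exactly one active user per vertex, and $\xi$ is a cut. In such a profile, the idle user of $u$ would gain $\xi_u\eta_u-1/(2P)$. This is positive exactly when flipping $u$ enlarges the cut. Every equilibrium thus gives a locally optimal cut.

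Finally, start from the profile of a cut. The only possible best responses are the activations just described. After one of them at $u$, the only possible best response is for the other user of $u$ to idle, which completes the flip. Best response paths therefore follow improving paths of flips, and the exponential bound follows. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We apply Theorem \ref{thm:alg} with $1/\epsilon$ polynomial in $I\le K$. Write $G(x,d)=\Gamma(x,x,d)$. From \eqref{eq:gamma},
\begin{multline}\label{eq:inc}
G(x,d)-G(x,d-1)\\
=f(x+1)-g^-(x+d)+D(2x+d).
\end{multline}
The first two conditions of admissibility are immediate in each part, so we check that $G\ge0$.

(a) Let $\lambda_0(y)=1/4$ for $y\le2$, and $\lambda_0(y)=1/(y(y-1))$ for $y\ge3$. Take $f=\phi$, $g^+=\phi-\lambda_0$, and $g^-=\phi+\lambda_0$. For $d\ge2$, we have $g^-(x+d)=1/(x+d-1)\le f(x+1)$, so \eqref{eq:inc} is nonnegative. Moreover, $G(1,0)=0$ and $G(1,1)=1/12$. For $x\ge2$, the sums telescope to
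\[
G(x,0)=\frac1x-\frac1{x+1}>0,\quad G(x,1)=\frac1x-\frac2{2x+1}>0.
\]
With $\epsilon=1/(12I^3)$, we have $\lambda_0(y)+\epsilon\le\lambda(y)$ for $y\le I$. This proves (a).

(b) Take $\epsilon=1/(60I^3)$ and
\[
g^+(y)=\frac1{y+2}+\epsilon,\quad f(y)=\frac1{y+1},\quad g^-(y)=\frac1y-\epsilon.
\]
Again \eqref{eq:inc} is nonnegative for $d\ge2$. The remaining values are
\begin{align*}
G(x,0)&=\frac{3x}{2(x+1)(x+2)(2x+1)}-2x\epsilon,\\
G(x,1)&=\frac1{(2x+2)(2x+3)}-(2x+1)\epsilon.
\end{align*}
They are nonnegative for $x\le I$, because $(x+1)(x+2)(2x+1)\le18x^3$ and $(2x+1)(2x+2)(2x+3)\le60x^3$. This proves (b).

(c) Let $q=270/449$ and $\rho=1+q=1.60133\ldots$. Take $g^+(y)=1/y$, $g^-(y)=\rho/y$, and
\[
f(1)=1,\quad f(2)=1-\frac q2,\quad f(3)=1-\frac{19q}{24},
\]
with $f(y)=\rho/y$ for $y\ge4$. Note that $f(4)=1-359q/360$. Then
\[
G(x,0)=q\sum_{y=x+1}^{2x}\frac1y-x\bigl(f(x)-f(x+1)\bigr)
\]
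is zero for $x=1,2,3$. For $x\ge4$, both $q$ and the sum exceed $3/5$, so $G(x,0)>9/25-\rho/5>0$. If $x\ge3$ or $d\ge2$, then $f(x+1)\ge\rho/(x+d)$, so \eqref{eq:inc} is nonnegative. For $d=1$ and $x=1,2$, it exceeds $0.09$. The triple is therefore admissible.

It remains admissible when all three functions are divided by $1.6017$. With $\epsilon=10^{-4}/I$, the scaled functions satisfy $g^+(y)-\epsilon\ge1/(1.602y)$ and $g^-(y)+\epsilon\le1/y$ for $y\le I$. So the final profile is $(\phi/1.602,\phi)$-stable. Adding the throughput of the points common to $r$ and $r'$ gives (c). \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:walk}}\label{app:walk}

Let $m=\min\{a,b\}\le x$, $d=|a-b|$, and $h=\max\{x,x+b-a\}$. Since $D$ is nonincreasing, $\Gamma$ is concave in its second argument. It is nonnegative when this argument is $0$ or $x$. Hence $\Gamma(x,m,d)\ge0$ and $\Gamma(x,m,0)\ge0$.

Say that a step between the loads $y-1$ and $y$ has level $y$. The steps of one level alternate in direction. Match them into couples of opposite steps, each of which contributes $-D(y)\le0$. The $d$ unmatched steps form the monotone path from $x$ to $x+b-a$. There are at least $b$ up-steps and $a$ down-steps, so there are at least $m$ couples.

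If a couple has level $y>h$, then each level in $(h,y]$ contains a couple. So the $k$th lowest couple has level at most $h+k$. Consequently, the couples contribute at most $-\sum_{k=1}^mD(h+k)$.

If $b\ge a$, then $h=x+d$, and the net credit is at most
\begin{multline*}
\sum_{k=1}^dg^+(x+k)-\sum_{k=1}^mD(x+d+k)\\
=bf(x+1)-af(x)-\Gamma(x,m,d).
\end{multline*}
If $b<a$, then $h=x$, and each unmatched step is debited at least $f(x)$. The net credit is then at most
\[
-df(x)-\sum_{k=1}^mD(x+k)=bf(x+1)-af(x)-\Gamma(x,m,0).
\]
The claim follows in both cases. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\emph{Preliminaries.} There are at most $KN$ distinct stakes. A pass through the loop without a reset damps all the pairs of at least one new stake. A pass with a reset either stops or is followed by a pass without one. Hence, there are at most $KN+1$ resets and $2KN$ phases, and $\ell\sigma\le\epsilon$ throughout.

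Entry values are at most $f$, and exit values are at least $f$. If $f=\phi$, a score is thus at most the true gain, so the updates are better responses. For any $f$, the scores of $r\to r'$ and $r'\to r''$ add up to at most the score of $r\to r''$. Hence, a type has regret zero right after it switches.

A \emph{cell} $(e,\theta)$ consists of a point and a type profile, and it has \emph{weight} $\mu_ep(\theta)$. When a type $\theta_i$ in class $j$ enters or leaves $e$, user $i$ makes a \emph{step} in every cell $(e,\theta)$ with that $\theta_i$, and we say that these cells are \emph{touched}. A step has the weight of its cell, and it is free or damped according to the pair $(j,e)$. An update makes at most one step in each cell. We use two facts.

\emph{Fact 1.} In a reset or a phase, the cells with a free step have total weight at most $Q\tau$. Indeed, there are at most $Q$ free pairs, and the cells of each have total weight equal to its stake, which is at most $\tau$.

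\emph{Fact 2.} If the values are fixed and cells of total weight $Z$ are touched, then $p_j$ times the score of any fixed switch in class $j$ changes by at most $2Z$. This holds because each value function ranges over an interval of length at most $2$. In particular, if a round with threshold $\eta$ touches weight $Z$, then it ends with all regrets at most $\eta+2Z$.

\emph{The invariant.} We claim that just before line \ref{l:damp},
\begin{equation}\label{eq:inv}
\text{damped stakes}>\Lambda\tau,\qquad\text{regrets}\le3Q\tau.
\end{equation}
After a phase and the subsequent division of $\tau$, this holds with regrets at most $3\tau$. It remains to consider a reset. Let $\tau_0\ge\tau$ be the value before line \ref{l:tau}.

We show that a reset makes only free steps. This is clear for the first reset. In a later one, raising $\ell$ lowers $p_j$ times the score of any switch involving a damped pair by more than $\sigma\Lambda\tau_0$. As long as all steps have been free, Facts 1 and 2 bound this quantity by $3\tau_0+2Q\tau_0-\sigma\Lambda\tau_0<0$. So no such switch is made.

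By the two facts, the reset ends with all regrets at most $2Q\tau$. This proves \eqref{eq:inv}. When the algorithm stops, all pairs are damped and all regrets are zero. Since $\ell\sigma\le\epsilon$, the profile is then $(g^+-\epsilon,g^-+\epsilon)$-stable.

\emph{Total movement in a phase.} Fix a phase. A damped pair is \emph{new} if it was damped in the latest execution of line \ref{l:damp}, and \emph{old} otherwise. The \emph{previous values} are those in force just before this execution. At a given moment, let $S\ge0$ be the sum of $p(\theta_i)$ times the score over all switches made in the phase. Let $Y$ be the total weight of its damped steps, counted with multiplicity. We prove by induction over the updates that
\begin{equation}\label{eq:key}
S+\sigma Y/2\le9KQ\tau.
\end{equation}
Note that \eqref{eq:key} implies $Y\le M\tau$.

Consider a cell with load $x$ at the start of the phase, in which $a$ original users are now absent and $b$ newcomers are present. Its \emph{credit} is the sum of the entry values minus the sum of the exit values of its steps, each taken at the congestion level of that step. Its \emph{reference} is the sum of the previous entry values of the newcomers at level $x+1$, minus the sum of the previous exit values of the absentees at level $x$. If $\Delta C$ is the change in the total expected switching cost, then
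\[
S=\sum_{\text{cells}}\text{weight}\cdot\text{credit}-\Delta C.
\]
Apply \eqref{eq:inv} to the direct switch of each type from its route at the start of the phase to its current route. Averaging within each class and summing over the classes gives
\[
\sum_{\text{cells}}\text{weight}\cdot\text{reference}-\Delta C\le3KQ\tau.
\]
Define the \emph{adjusted credit} of a cell as its credit plus $\sigma$ per damped step, and its \emph{surplus} as the adjusted credit minus the reference. We obtain
\begin{equation}\label{eq:surplus}
S+\sigma Y\le3KQ\tau+\sum_{\text{cells}}\text{weight}\cdot\text{surplus}.
\end{equation}
We bound the surplus in three ways.
\begin{itemize}
\item Suppose that all steps in the cell belong to new pairs. The adjusted credit is at most the net credit under $(g^+,g^-)$, and the reference is $bf(x+1)-af(x)$. By Lemma \ref{lem:walk}, the surplus is at most zero.
\item Suppose that all steps are made by one user, through an old pair. The adjusted credit equals the credit under the previous values. The steps alternate at one congestion level. Two opposite steps contribute at most zero, and a leftover step contributes exactly the reference. So the surplus is at most zero.
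\item In every cell, the adjusted credit is at most the net credit under $(f,f)$, which telescopes to at most $b$. The reference is at least $-b-3a$. So the surplus is at most $3(a+b)\le3K$.
\end{itemize}
A cell outside the first two cases either has a free step, or has both a step through an old pair and a step by another user. Let $X$ be the weight of the latter cells. By Fact 1 and \eqref{eq:surplus},
\begin{equation}\label{eq:X}
S+\sigma Y\le6KQ\tau+3KX.
\end{equation}

To bound $X$, let $Z\le Y+Q\tau$ be the weight of the cells touched in the phase. For an old pair $(j,e)$, let $\alpha_{j,e}$ be the conditional probability, within class $j$, of the types that have entered or left $e$ in the phase. By \eqref{eq:inv}, we have $\sum\alpha_{j,e}\le Y/(\Lambda\tau)$. Let $Y'$, $Z'$, and $\alpha'_{j,e}$ be the same quantities before the latest update. By induction, $Y'\le M\tau$ and $Z'\le2M\tau$.

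The latest update involves only one user. So in a cell counted by $X$, either the old pair or the other user had already stepped before it. If class $j$ belongs to user $i$, then his stepping depends only on $\theta_i$, and the stepping of the others depends only on $\theta_{-i}$. By the definition of a class, these are independent given $j$. Therefore,
\[
X\le\sum_{(j,e)\text{ old}}(\alpha_{j,e}Z'+\alpha'_{j,e}Z)\le\frac{YZ'+Y'Z}{\Lambda\tau}\le\frac{3MY+MQ\tau}{\Lambda}.
\]
By \eqref{eq:par}, this gives $3KX\le\sigma Y/2+3KQ\tau$. Substituting in \eqref{eq:X} proves \eqref{eq:key}.

\emph{Counting the updates.} A switch of a type $\theta_i$ in class $j$ changes at most $2T$ points, so its free steps weigh at most $2T\tau\,p(\theta_i)/p_j$. It adds more than $(\tau/\Lambda)\,p(\theta_i)/p_j$ to $S$. Hence, all the steps of a phase together weigh at most
\[
2T\Lambda S+Y\le19TKQ\Lambda\tau.
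\]
By Fact 2, a round that does not end the phase touches weight above $\tau/\Lambda$. So a phase has at most $1+19TKQ\Lambda^2$ rounds of $K$ updates each. There are $O(KN)$ phases and resets, and $\Lambda=O(K^5N^3T/\epsilon^2)$. The stated bound follows. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the recursive scheme of Michel and Scott \cite{ms}, in which each level runs the level below it three times. In their graph, some moves have an exponentially small relative gain. We use chains of relays and hyperedges to give every move a relative gain close to one.

Consider spins $v_u\in\{-1,1\}$ on a hypergraph with positive weights $w_E$. The \emph{drive} of spin $u$ is
\[
d_u=\frac{\sum_{E\ni u}w_E\sum_{u'\in E\setminus\{u\}}v_uv_{u'}}{\sum_{E\ni u}w_E}.
\]
Fix an integer $k\ge3$ with $1-2/k>\kappa^++\kappa^-$. Call $u$ \emph{active} if $d_u\ge1-2/k$, and \emph{quiet} if $d_u\le-1/(2k+3)$. Let $R=9k^2$, and fix an even $m$ with $(1+1/k)^m\ge R^{16k}$.

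\emph{The modules.} There are two kinds of spins, followers and relays. Module $\mc M_0$ is one follower, which is both its input and its output. Module $\mc M_\ell$ consists of $\mc M_{\ell-1}$, four paths $F_1,\dots,F_4$ of $2k$ followers each, and three paths $A_1,A_2,A_3$ of $m$ relays each. Its input is the first spin of $F_1$, and its output is the last spin of $F_4$.

The first spin of $A_q$ is joined to the output of $\mc M_{\ell-1}$, and its last spin is joined to the first spin of $F_{q+1}$. So every relay has a predecessor and a successor. One hyperedge contains the last spins of $F_1,F_2,F_3$ and the input of $\mc M_{\ell-1}$.

Module $\mc M_0$ \emph{rests with sign $s$} if its spin is $s$. Module $\mc M_\ell$ rests with sign $s$ if $\mc M_{\ell-1}$ does and the signs alternate along each path, starting with $(-1)^{q-1}s$ on $F_q$ and with $(-1)^qs$ on $A_q$. Its input and output then equal $s$. Each relay of $A_q$ forms a further hyperedge with its \emph{controls}, which are the $k$ spins of $F_q$ that are opposite to it at rest. Finally, we join the input of the top module $\mc M_L$ to a spin pinned at $+1$.

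\emph{The weights.} The \emph{main hyperedge} of a follower is the edge to its predecessor. For the input of $\mc M_L$ this is the pinned edge, and for the input of a lower module we use the four-spin hyperedge. List the followers along $F_1,\dots,F_4$ of $\mc M_L$, then those of $\mc M_{L-1}$, and so on. The $n$th main hyperedge has weight $R^{-n}$.

The $m+1$ edges from the output of $\mc M_{\ell-1}$ through $A_q$ to $F_{q+1}$ have weights that increase with ratio $1+1/k$. The last of them is a main hyperedge, which fixes all of these weights. If the incoming edge of a relay has weight $w$, its control hyperedge has weight $2w/k$.

\emph{Followers.} Let a follower have main weight $V$. Among its other hyperedges, an outgoing path edge contributes at most $V/R$ in absolute value to the numerator of its drive, and a four-spin hyperedge at most $3V/R$. The control hyperedges contribute at most
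\[
\frac{2V}R\sum_{i\ge1}(1+1/k)^{-i}=\frac{2kV}R.
\]
An output also has up to three edges to relays. Each of them weighs at most $V/R$ by the choice of $m$, since two consecutive levels contain at most $16k$ followers. The total is at most $(2k+7)V/R\le V/k$, and the same bound applies in the denominator. Hence, a follower is active if it agrees with the majority of the other spins in its main hyperedge, and it is quiet otherwise.

\emph{Relays.} A relay has total weight $(2+3/k)w$. Direct substitution gives three rules.
\begin{enumerate}
\item It is quiet if its predecessor and successor are both opposite to it.
\item It is quiet if all its controls, and its predecessor or its successor, are opposite to it.
\item It is active, with drive $(2k-1)/(2k+3)$, if its controls and predecessor agree with it and its successor is opposite.
\end{enumerate}

\emph{The run.} Suppose that $\mc M_\ell$ rests with sign $s$ and its input flips. We claim that the spins flip in the order
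\[
F_1,\mc M_{\ell-1},A_1,\ F_2,\mc M_{\ell-1},A_2,\ F_3,\mc M_{\ell-1},A_3,\ F_4,
\]
where $\mc M_{\ell-1}$ stands for a complete run of that module. At each moment, the next spin is active and the other non-input spins are quiet. The output flips only in the last step, after which the module rests with sign $-s$.

We use induction on $\ell$. The spins of $F_q$ flip one after another by the rule for followers. The last spins of $F_1,F_2,F_3$ start at $(-s,s,-s)$, so each of their flips reverses their majority. This activates the input of $\mc M_{\ell-1}$, which flips and is then quiet until the next reversal.

The relays of $A_q$ are quiet by rule 2 until $F_q$ starts to flip. From then until the end of the $q$th run of $\mc M_{\ell-1}$, the output of that module is $(-1)^{q-1}s$, so they are quiet by rule 1. After this output flips, they become active one by one by rule 3, while the later ones wait by rule 1. A relay that has flipped is opposite to its controls. It is also opposite to its predecessor until its successor flips, and opposite to its successor afterwards. So it stays quiet by rule 2. The last relay activates $F_{q+1}$, which proves the claim.

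Now let $\mc M_L$ rest with sign $+1$. Its input is active because of the pinned spin. We obtain a run of at least $3^L$ flips on $O(L)$ spins. Before each flip, exactly one unpinned spin is active and all the others are quiet.

\emph{The game.} In slot $1$, only the idle network is available. All switching times and costs are zero, except that $c[1,2]=c[2,1]=1$. Each spin is a user with two types. Type \emph{inside} has both networks in slot $2$, and they stand for the two signs. Type \emph{outside} has neither. The pinned user has only the network of sign $+1$ when inside.

The prior picks a hyperedge $E$ with probability proportional to $w_E$, and puts exactly its members inside. Each network also has $B$ background users, who have only this network in slot $2$. In the initial profile, all these users are connected, and the spins are as above. Idling is never a better response for a connected type.

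For $E\ni u$, let $n_E^+$ and $n_E^-$ count the other members that agree and disagree with $u$. Both are at most $k$. By changing networks, the inside type of $u$ gains
\[
\mathbb E\Bigl[\frac1{B+1+n_E^-}-\frac1{B+1+n_E^+}\Bigm|u\in E\Bigr]=\frac{d_u+O(k^2/B)}{B^2}.
\]
The stability condition tolerates a gain of at most $(\kappa^++\kappa^-)/B^2$. Take $B$ to be any sufficiently large constant, independent of $L$. Then quiet users have no better response, and an active user violates stability. So every better response path follows the run, and no profile before its end is stable. Since $I=O(L)$, this takes $2^{\Omega(I)}$ updates. \hfill\IEEEQED

\end{document}
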